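\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Lz}{\mathsf{L}}
\newcommand{\Rz}{\mathsf{R}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setI}{\mathcal{I}}
\newcommand{\setM}{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\begin{document}

\title{A Secant View of the Normalization Function in Empirical Risk Minimization with $f$-Divergence Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the characterization, due to Daunas, Esnaola, and Perlaza, of the normalization function in empirical risk minimization with $f$-divergence regularization (ERM-$f$DR). One identity for the secants of this function yields both a monotonicity property and the nonlinear ODE, without the implicit function theorem. Counterexamples show that the original statement needs two corrections. First, the normalization function need not increase, although its ratio to the regularization factor always does. Second, the ODE can fail without the differentiation under the integral sign that the original proof takes for granted. This operation is justified here for all the usual divergences, with no moment condition on the empirical risk.
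\end{abstract}

\section{Introduction}

In empirical risk minimization with $f$-divergence regularization (ERM-$f$DR), a probability measure on the models is chosen to balance its expected empirical risk against its divergence from a reference measure~\cite{teboulle,alquier,equivalence}. The solution is explicit except for one constant. As a function of the regularization factor~$\lambda$, this constant is called the normalization function~$N$. Daunas, Esnaola, and Perlaza~\cite{source} identify $N(\lambda)$ as the solution to a dual problem. Their main result~\cite[Theorem~3]{source} asserts that $N$ is continuous, is strictly increasing, and obeys a nonlinear ordinary differential equation (ODE). The same statement appears in~\cite{generalization}. Both~\cite{source} and its extended version~\cite{journal} reach the ODE through the implicit function theorem.

The ODE is also known in the theory of deformed exponential families, where it says that the derivative of the normalizer is an expectation under the escort measure. Naudts~\cite[Theorem~1 and Proposition~4]{naudts} obtains it when $1/\ddot f$ is increasing, assuming that the normalizer is differentiable and that derivative and integral commute. Montrucchio and Pistone~\cite[Proposition~4]{montrucchio} give a complete proof, by the implicit function theorem, for integrable statistics and a class of bounded increasing functions~$1/\ddot f$.

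This paper works instead with the secants of~$N$. The intercept of a secant is, up to sign, the level of empirical risk at which two optimal densities cross. The existence of this level gives monotonicity, and its limit gives the ODE. Two elementary ideas are borrowed. Bounding a normalizer by comparing a total mass with one is used in~\cite[Proposition~3]{naudts}. Trapping the zero of a monotone function between two fixed points is the classical consistency argument for $M$-estimators~\cite{huber},~\cite[Lemma~5.10]{vaart}. No result of the works above is used in the proofs.

The statement of~\cite[Theorem~3]{source} is false as printed, so it cannot be proved verbatim. Its three claims are settled as follows.
\begin{itemize}
\item Continuity holds on the entire domain of $N$, and not only on its interior.
\item Strict increase fails, even for the relative entropy and the $\chi^2$-divergence. It always holds for $N(\lambda)/\lambda$, and it holds for $N$ under the sign condition implicit in the argument of~\cite{source}.
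\item The ODE holds whenever the differentiation under the integral sign performed in~\cite{source} is valid, and it can fail otherwise. For the usual divergences, it holds at all interior points, and also at an endpoint if its risk term is finite there.
\end{itemize}

\section{Preliminaries}

\begin{definition}[$f$-divergence~\cite{csiszar}]
Let $f:(0,\infty)\to\reals$ be convex, with $f(1)=0$, and set $f(0)=\lim_{x\to0^+}f(x)$. For probability measures $P\ll Q$,
\begin{equation}
\mathsf{D}_f(P\|Q)=\int f\Big(\frac{\diff P}{\diff Q}\Big)\diff Q .
\end{equation}
\end{definition}

When $f$ is strictly convex and twice differentiable, its derivative $\dot f$ is an increasing bijection from $(0,\infty)$ onto an open interval~$\setI$. Let $g$ be its inverse, extended as in~\cite{naudts} by $0$ to the left of $\setI$ and by $+\infty$ to the right of~$\setI$. Then $g:\reals\to[0,\infty]$ is continuous and nondecreasing, and
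\begin{equation}\label{EqStrict}
g(t)<g(t')\quad\text{if $t<t'$ and $t$ or $t'$ lies in $\setI$.}
\end{equation}
On $\setI$, one has $\dot g=1/\ddot f(g)$ wherever the denominator is positive.

\section{The Learning Problem}

Let $\setM\subseteq\reals^d$ be a set of models, and let $h(\theta,x)$ be the label that the model $\theta$ gives to the pattern~$x$. A dataset $((x_i,y_i))_{i=1}^n$ and a nonnegative loss $\ell$ determine the empirical risk, assumed measurable, and its expectation under a probability measure $P$ on~$\setM$:
\begin{equation}
\Lz(\theta)=\frac1n\sum_{i=1}^n\ell(h(\theta,x_i),y_i),\qquad \Rz(P)=\int\Lz\,\diff P .
\end{equation}
The dataset and a reference probability measure $Q$ are fixed throughout and omitted from the notation. For $\lambda>0$, the ERM-$f$DR problem is
\begin{equation}\label{EqPrimal}
\min_{P\ll Q}\ \Rz(P)+\lambda\mathsf{D}_f(P\|Q).
\end{equation}
For $a>0$ and $b\in\reals$, define the total mass
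\begin{equation}\label{EqF}
F(a,b)=\int g\Big(-\frac{b+\Lz}{a}\Big)\diff Q\in[0,\infty].
\end{equation}
The assumptions of~\cite{source} then read:
\begin{itemize}
\item[$(a)$] $f$ is twice differentiable and strictly convex;
\item[$(b)$] for some $\beta\in\reals$, the function $-(\beta+\Lz)/\lambda$ maps $\supp Q$ into $\setI$, and $F(\lambda,\beta)=1$; and
\item[$(c)$] $\Lz$ is separable, that is, not $Q$-almost surely constant.
\end{itemize}
By~\eqref{EqStrict}, the number $\beta$ in $(b)$ is unique.

\begin{definition}[Normalization Function~\cite{equivalence,source}]
Let $\setA$ be the set of all $\lambda>0$ for which $(b)$ holds. The normalization function $N:\setA\to\reals$ sends $\lambda$ to the number $\beta$ in~$(b)$.
\end{definition}

Again by~\eqref{EqStrict}, for all $\lambda\in\setA$ and $b\in\reals$,
\begin{equation}\label{EqSign}
F(\lambda,b)-1\ \text{ has the sign of }\ N(\lambda)-b .
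\end{equation}
For $\lambda\in\setA$, write
\begin{equation}
u_\lambda=-\frac{N(\lambda)+\Lz}{\lambda},
\end{equation}
and let $P_\lambda$ be the probability measure with density $g(u_\lambda)$ with respect to~$Q$.

\section{The ERM-$f$DR Dual Problem}

Let $f^*(t)=\sup_{x\ge0}(tx-f(x))$. The dual of~\eqref{EqPrimal} is the minimization over $\beta\in\reals$ of
\begin{equation}
G(\beta)=\beta+\lambda\int f^*\Big(-\frac{\beta+\Lz}{\lambda}\Big)\diff Q .
\end{equation}
In this section only, $f(0)$ is taken to be finite, as in~\cite[Definition~1]{source}. The next theorem collects Theorems~1 and~2 and Lemma~1 of~\cite{source}. It explains the role of $N$ but is not needed later. Its proof is the standard Fenchel--Young argument; see~\cite{bental} for this duality.

\begin{theorem}\label{TheoDual}
Under Assumptions $(a)$ and $(b)$, the measure $P_\lambda$ is the unique solution to~\eqref{EqPrimal}, the number $N(\lambda)$ is the unique minimizer of $G$, and the optimal value of~\eqref{EqPrimal} is $-G(N(\lambda))$.
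\end{theorem}
\begin{IEEEproof}
With $x=\diff P/\diff Q$ and $t=-(\beta+\Lz)/\lambda$,
\begin{multline}
\Rz(P)+\lambda\mathsf{D}_f(P\|Q)+G(\beta)\\
=\lambda\int\big(f(x)+f^*(t)-tx\big)\diff Q .
\end{multline}
No term on the left is $-\infty$, because $f$ has an affine minorant and $f^*\ge-f(0)$. The integrand is nonnegative, and when $x>0$ or $t\in\setI$ it vanishes exactly if $x=g(t)$. Hence the sum is zero at $(P,\beta)=(P_\lambda,N(\lambda))$, and it is positive if just one of these two arguments is changed.
\end{IEEEproof}

\section{Analysis of the Normalization Function}

\subsection{Characterization and Properties}

Let $\lambda^\star=\inf\setA$, and let $\delta^\star$ and $\bar\delta$ be the essential infimum and supremum of $\Lz$ under~$Q$. Assumption $(c)$ says that $\delta^\star<\bar\delta\le\infty$. Limits $\mu\to\lambda$ are taken within $\setA$, so a derivative at an endpoint is one-sided.

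Fix $\lambda\in\setA$. The ODE involves the probability measure $P_N$ given by
\begin{equation}\label{EqPN}
\frac{\diff P_N}{\diff Q}=\frac{w_\lambda}{\int w_\lambda\,\diff Q},\qquad
w_\lambda=\frac{1}{\ddot f(\diff P_\lambda/\diff Q)} .
\end{equation}
This measure is defined and has finite $\Rz(P_N)$ exactly when $(1+\Lz)w_\lambda$ is $Q$-integrable.

For $\mu\in\setA\setminus\{\lambda\}$ and $c\in\reals$, put $s=1/\mu-1/\lambda$ and
\begin{equation}\label{EqPsi}
\Psi_\mu(c)=\int\frac{g(u_\lambda+s(c-\Lz))-g(u_\lambda)}{s}\,\diff Q ,
\end{equation}
with values in $[-\infty,\infty]$. This is the difference quotient of $F$, in the variable $s$, along the line through $(0,-c)$ and $(\lambda,N(\lambda))$. Differentiation under the integral sign along such lines is the following condition at~$\lambda$:
\begin{itemize}
\item[$(d)$] $(1+\Lz)w_\lambda$ is $Q$-integrable and, for all $c\in(\delta^\star,\bar\delta)$,
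\begin{equation}\label{EqD}
\lim_{\mu\to\lambda}\Psi_\mu(c)=\int(c-\Lz)w_\lambda\,\diff Q .
\end{equation}
\end{itemize}
The proof in~\cite{source} uses more than this. It treats $F$ as differentiable on an open set and computes both partial derivatives under the integral sign, which implies $(d)$ by the chain rule. Lemma~\ref{LemD} below derives $(d)$ from explicit conditions on $f$, and Example~\ref{ExODE} shows that it cannot be omitted.

\begin{theorem}\label{TheoMain}
Under Assumptions $(a)$, $(b)$, and $(c)$, the following hold.
\begin{enumerate}
\item The function $N$ is continuous on~$\setA$.
\item The function $\rho(\lambda)=(N(\lambda)+\delta^\star)/\lambda$ is strictly increasing on $\setA$, and hence so is $N(\lambda)/\lambda$. Moreover, $N$ is strictly increasing on $\{\lambda\in\setA:N(\lambda)+\delta^\star\ge0\}$, which is all of $\setA$ if $\dot f\le0$.
\item At every $\lambda\in\setA$ at which $(d)$ holds, $N$ is differentiable and
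\begin{equation}\label{EqODE}
N(\lambda)=\lambda\frac{\diff}{\diff\lambda}N(\lambda)-\Rz(P_N).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{TheoMain}}

\emph{Continuity.} Let $b_1<N(\lambda)<b_2$ and $\mu\to\lambda$. Fatou's lemma gives $\liminf F(\mu,b_1)\ge F(\lambda,b_1)>1$. The integrand of $F(\mu,b_2)$ is at most $g(-(b_2+\delta^\star)/\mu)$, which stays bounded because $-(b_2+\delta^\star)/\lambda<\esssup u_\lambda\le\sup\setI$. Bounded convergence then gives $F(\mu,b_2)\to F(\lambda,b_2)<1$. By~\eqref{EqSign}, $b_1<N(\mu)<b_2$ for all $\mu$ near~$\lambda$.

\emph{Monotonicity.} The secant of $N$ through $\lambda$ and $\mu$ meets the vertical axis at $-m_\mu$, where
\begin{equation}\label{EqM}
m_\mu=\lambda\,\frac{N(\mu)-N(\lambda)}{\mu-\lambda}-N(\lambda).
\end{equation}
Since $s\,m_\mu=N(\lambda)/\lambda-N(\mu)/\mu$,
\begin{equation}\label{EqSecant}
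u_\mu=u_\lambda+s(m_\mu-\Lz).
\end{equation}
Both $g(u_\mu)$ and $g(u_\lambda)$ integrate to one. Thus, by~\eqref{EqStrict}, the nonconstant function $m_\mu-\Lz$ takes each sign with positive probability, that is,
\begin{equation}\label{EqCross}
\delta^\star<m_\mu<\bar\delta .
\end{equation}
For $\mu>\lambda$, it follows that $\rho(\mu)-\rho(\lambda)=-s(m_\mu-\delta^\star)>0$. Consequently, $N(\lambda)=\lambda\rho(\lambda)-\delta^\star$ is strictly increasing where $\rho\ge0$. If $\dot f\le0$, then $\rho(\lambda)=-\esssup u_\lambda\ge0$ throughout~$\setA$.

\emph{The ODE.} Let $r=\Rz(P_N)$. This number lies in $(\delta^\star,\bar\delta)$, since it is finite, $w_\lambda>0$, and $\Lz$ is nonconstant. The limit in~\eqref{EqD} equals $(c-r)\int w_\lambda\,\diff Q$, and~\eqref{EqSecant} gives $\Psi_\mu(m_\mu)=0$. Hence, if $\delta^\star<c_1<r<c_2<\bar\delta$, then for all $\mu$ near $\lambda$,
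\begin{equation}
\Psi_\mu(c_1)<\Psi_\mu(m_\mu)<\Psi_\mu(c_2).
\end{equation}
The function $\Psi_\mu$ is nondecreasing for either sign of $s$, so $c_1<m_\mu<c_2$. Therefore $m_\mu\to r$. In view of~\eqref{EqM}, this says that $N$ is differentiable at $\lambda$ and satisfies~\eqref{EqODE}.\hfill\IEEEQED

\medskip
The next lemma supplies the justification of $(d)$, a step that has no counterpart in~\cite{source}.

\begin{lemma}\label{LemD}
Let Assumptions $(a)$, $(b)$, and $(c)$ hold.
\begin{enumerate}
\item Suppose that $\ddot f$ is positive and continuous, and that either $\bar\delta<\infty$ or $\dot f/\ddot f$ is bounded near zero. Then $(d)$ holds at every $\lambda\in\setA$ with $\lambda>\lambda^\star$.
\item If $\ddot f$ is monotone, the hypotheses of 1) are satisfied. In addition, $(d)$ holds at $\lambda^\star$ if $\lambda^\star\in\setA$ and $\Rz(P_N)$ is defined and finite there.
\end{enumerate}
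\end{lemma}
\begin{IEEEproof}
Fix $c\in(\delta^\star,\bar\delta)$ and let $v_s=u_\lambda+s(c-\Lz)$. By the mean value theorem and dominated convergence, it suffices to show that, for all small $s$, almost surely $v_s\in\setI$ and $(1+\Lz)\dot g(v_s)$ is bounded by one integrable function.

1) The function $v_s$ is affine in $\Lz$, with slope $-(1/\lambda+s)$. So there is a constant $C$ such that $1+\Lz\le C(1+|v_s|)$ for $|s|\le1/(2\lambda)$. With $x=g(t)$,
\begin{equation}
(1+|t|)\,\dot g(t)=\big(1+|\dot f(x)|\big)/\ddot f(x).
\end{equation}
This is bounded on compact subsets of~$\setI$. If $\bar\delta=\infty$, then $\inf\setI=-\infty$ by $(b)$, and the hypothesis makes it bounded on every half-line $(-\infty,t_0]$ with $t_0\in\setI$. Thus $(1+\Lz)\dot g(v_s)$ is bounded by a constant as long as $v_s$ stays in a fixed set of one of these kinds.

Choose $\mu\in\setA$ with $\mu<\lambda$. By~\eqref{EqSecant} and~\eqref{EqCross}, $\esssup u_\lambda<\esssup u_\mu\le\sup\setI$. If $\bar\delta<\infty$, likewise $\essinf u_\lambda>\essinf u_\mu\ge\inf\setI$. These strict inequalities persist when $u_\lambda$ is replaced by $v_s$, uniformly for small $s$, so $v_s$ does stay in such a set.

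2) A monotone $\ddot f$ is continuous by Darboux's theorem and positive by strict convexity, and it makes $\dot g$ monotone. If $\bar\delta=\infty$, then $g$ is positive and strictly increasing on a left half-line, so it cannot be concave and must be convex. Hence $|t|\dot g(t)\le2g(t/2)\to0$ as $t\to-\infty$, and $\dot f/\ddot f$ is bounded near zero.

At $\lambda=\lambda^\star$, only $s\in(-1/\lambda,0]$ matters. The point $t_0=-(N(\lambda)+c)/\lambda$ lies between two values of $u_\lambda$ on $\supp Q$, hence in $\setI$, and $v_s=(1+\lambda s)u_\lambda-\lambda s\,t_0$ lies between $u_\lambda$ and~$t_0$. Therefore $\dot g(v_s)\le w_\lambda+\dot g(t_0)$. This integrable bound suffices on $\{\Lz\le c\}$, and everywhere if $\bar\delta<\infty$. If $\bar\delta=\infty$, then $v_s\le t_0$ on $\{\Lz>c\}$, where the constant bound from 1) applies.
\end{IEEEproof}

For the relative entropy, the reverse relative entropy, and the Jeffreys, Jensen--Shannon, Hellinger, and $\chi^2$ divergences, $\ddot f(x)$ is proportional to $x^{-1}$, $x^{-2}$, $x^{-1}+x^{-2}$, $(x+x^2)^{-1}$, $x^{-3/2}$, and $1$, respectively. All of these are monotone. For them, \eqref{EqODE} therefore holds at every $\lambda\in\setA$ at which $\Rz(P_N)$ is defined and finite, and this includes every $\lambda\in\setA$ above~$\lambda^\star$.

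\subsection{Discussion of Results}

The route through the implicit function theorem requires $F$ and its partial derivatives to be controlled on a two-dimensional neighborhood. The proof in~\cite{source} also includes a bijectivity argument and draws on three lemmas from a technical report. The proof above needs none of these. Since $(b)$ already provides $N$, only its slope has to be found, and the signs of directional derivatives at a single point determine it. The same argument thus applies at an endpoint of $\setA$, where a suitable neighborhood need not exist.

Two examples show that both departures from the statement in~\cite{source} are forced. In each, $\Lz(\theta)=\theta$, which results from one data point with label zero, $h(\theta,x)=\theta$, and the absolute loss.

\begin{example}[$N$ need not increase]\label{ExMono}
Let $Q$ be uniform on $\{0,1\}$ and let $f(x)=(x-1)^2+\kappa(x-1)$, which gives the $\chi^2$-divergence for every $\kappa\in\reals$. Then $g(t)=1+(t-\kappa)/2$ on $\setI$, the optimal density takes the values $1\pm1/(4\lambda)$, and
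\begin{equation}
\setA=(1/4,\infty),\qquad N(\lambda)=-1/2-\kappa\lambda .
\end{equation}
So $N$ is strictly decreasing for $f(x)=x^2-1$, where $\kappa=2$. It is constant under the convention $\dot f(1)=0$ adopted in~\cite{journal}.
\end{example}

The failure is not exceptional. For $f(x)=x\log x$, one has $P_N=P_\lambda$, and~\eqref{EqODE} gives $\dot N(\lambda)=-1-\mathsf{D}_f(P_\lambda\|Q)<0$. The argument in~\cite{source} treats $F(a,b)$ as increasing in $a$, but the integrand in~\eqref{EqF} moves in that direction only where $b+\Lz\ge0$. This is the sign condition in Theorem~\ref{TheoMain}. It is met, for instance, by $f(x)=-\log x$. The computation of $N(\lambda)$ by bisection does not depend on it, since~\eqref{EqSign} tells on which side of $N(\lambda)$ a trial value lies.

\begin{example}[The ODE can fail without $(d)$]\label{ExODE}
Let $Q(\{k\})=2^{-k}$ for $k=1,2,\ldots$ Take a smooth nondecreasing function $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and set
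\begin{equation}
g(t)=\gamma\Big(e^t+\sum_{k\ge1}2^{-k}\sigma\big(8^k(t+k)\big)\Big),
\end{equation}
with $\gamma>0$ such that $\sum_{k\ge1}2^{-k}g(-k)=1$. On a bounded interval, all but finitely many summands are constant. Thus $g$ is a smooth bijection from $\reals$ onto $(0,\infty)$, with $\dot g>0$ and $g(t)=O(2^t)$ as $t\to-\infty$. The function $f(x)=\int_1^x g^{-1}(y)\,\diff y$ is then smooth, with $\ddot f>0$ and $f(0)<\infty$. Each $F(\lambda,\cdot)$ decreases continuously from $\infty$ to $0$, so $\setA=(0,\infty)$. At $\lambda=1$, one has $N(1)=0$ and $w_1(k)=\dot g(-k)=\gamma e^{-k}$, so $\Rz(P_N)$ is defined and finite.

Fix $c$, and let $\mu\to1$ along the sequence $s=-8^{-j}$. In the sum~\eqref{EqPsi}, the finitely many terms with $k\le c$ stay bounded, and all other terms are negative. For $j\ge c+1$, the increment of $g$ in the term $k=j$ contains the whole $j$th step, so this term is at most $-8^{j}\,2^{-j}\,\gamma2^{-j}=-\gamma2^j$. Hence $\Psi_\mu(c)<0$, and thus $m_\mu>c$, for all large~$j$. Since $c$ is arbitrary, \eqref{EqM} shows that $N$ is not differentiable at~$1$.
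\end{example}

\section{Conclusions}

The continuity of the normalization function follows from comparing a total mass with one. Its monotonicity property and its ODE follow from the secant identity~\eqref{EqSecant}. The resulting theorem contains every case of~\cite[Theorem~3]{source} in which the steps of the original proof are valid, and two examples show that the unrestricted statement is false. For the usual divergences, the ODE holds at every admissible regularization factor at which its risk term is finite.

\end{document}
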